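\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\prs}{\mathbf{P}}

\begin{document}
\title{Synthesizing Grammars for All Deterministic Context-free Languages from a Single DFA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Synthesizing Grammars from a Single DFA}
\institute{}
\maketitle

\begin{abstract}
Yellin and Weiss recover a context-free grammar (CFG) from a sequence of deterministic finite automata (DFAs), provided that each DFA extends its predecessor by exactly one rule of a pattern rule set. We show that one DFA is enough, and that every deterministic context-free language can be recovered.
Our algorithm receives a finite fragment of the infinite automaton of a recursive machine, with no information about stack operations. It runs in polynomial time, and is correct whenever its input contains a fixed fragment of size polynomial in the size and thickness of the machine.
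If equivalent states have been merged, as in the minimal automaton of the language, a ball of polynomial radius still determines the language, and a second, exponential algorithm finds a grammar for it.
Both algorithms use some rejecting transitions that are known to be correct. Without such information, allowing two rule applications per step already forces exponentially large DFAs.
\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) can be inspected by extracting DFAs from it with the $L^*$ algorithm \cite{Ang87,WGY18}. When the network has learned a non-regular language, these DFAs show only a finite part of an infinite automaton, and one would like to recover the recursive rules behind it.

Yellin and Weiss \cite{YW21} introduced \emph{pattern rule sets} (PRSs) for this purpose. Their main theorem says that if a sequence of DFAs has a minimal generating PRS, then their algorithm finds it. The theorem needs the entire sequence, with one rule application per step and no noise. It does not cover arbitrary merging of equivalent states. PRSs also miss languages as simple as $\{a^ixb^i : i\ge 0\}$. Simultaneous rule applications and larger language classes are left there as future work. Later work on grammar extraction from networks treats visibly pushdown languages \cite{Barbot21,SY26}.

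\paragraph{Goal of this paper}
We want an inference theorem for all deterministic context-free languages (DCFLs) that has polynomial bounds and makes no assumption on the order in which the automaton was revealed.

\paragraph{Our approach}
We read the recursion off the places where two paths of one DFA meet. Each meeting says that a word may be replaced by a smaller one. We show that in the automaton of a recursive machine, short replacements suffice to reduce every word to the least word reaching the same state, and that a small finite automaton can decide which replacement to make. We call this finite automaton a \emph{reducer}. We learn it and then convert it to a grammar.

\paragraph{Contributions}
\begin{itemize}
\item A polynomial-time algorithm that infers the language from any fragment containing a fixed fragment of polynomial size (Theorem~\ref{thm:main}). It applies to a class of automata that accept exactly the DCFLs, and that includes the limit automata of conflict-free PRSs.
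\item A proof that a ball of polynomial radius suffices after any merging of equivalent states, including full minimization (Theorem~\ref{thm:quotient}).
\item An exponential lower bound on the data needed in the setting of \cite{YW21} when two rules are applied per step (Theorem~\ref{thm:lower}).
\end{itemize}
Our setting differs from that of \cite{YW21} in two further ways. We recover a grammar for the language that the DFAs approximate, rather than a particular rule set. We also assume that some rejecting transitions are known to be correct, and Theorem~\ref{thm:lower} shows that polynomial bounds need some assumption of this kind. The paper is theoretical and reports no experiments.

Sections~\ref{sec:defs}--\ref{sec:reducers} define fragments, recursive machines and reducers. Section~\ref{sec:inference} gives the algorithms and the main theorems, and Section~\ref{sec:cfg} the conversion to a CFG. Sections~\ref{sec:related} and~\ref{sec:future} discuss earlier work and open problems. The longer proofs are in the appendices.

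\section{Definitions and Notations}\label{sec:defs}

\subsection{Automata and Fragments}

An \emph{automaton} $G=\langle\Sigma,q_0,Q,F,\delta\rangle$ is always deterministic, with all states reachable. The set $Q$ may be infinite and $\delta$ may be partial. A missing transition means lack of information; rejection is expressed by a transition to a sink. We write $G(w)$ for the state reached by $w$, and $|G|$ for the number of states. The \emph{bit} of a state is $1$ if it is final and $0$ otherwise.

\begin{definition}[Fragments and Quotients]
A \emph{fragment} of $G$ is a finite automaton made of some of the states and transitions of $G$, with the same initial state and bits. The \emph{ball} of radius $r$ is the fragment formed by the runs of all words of length at most $r$.
A \emph{quotient} of a complete automaton $G$ is a complete automaton $G'$ with the same language, such that $G(u)=G(v)$ implies $G'(u)=G'(v)$.
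\end{definition}

Algorithms receive fragments up to isomorphism, so the names of states reveal nothing. The minimal automaton of $L(G)$ is a quotient of $G$.

We order words by length and then lexicographically. This order $<$ is well founded and is preserved by concatenation on either side. A word is \emph{least} in $G$ if its run is defined and no smaller word reaches the same state. Prefixes of least words are least. A \emph{border word} is a word whose run is defined and whose proper prefixes are all least. A finite $G$ has at most $|\Sigma||G|+1$ border words.

\subsection{Pattern Rule Sets}

We recall what we need from \cite{YW21}. A \emph{pattern} is a partial DFA with one exit state. It is \emph{circular} if this is its initial state. Otherwise its exit state has no outgoing transition and its initial state lies on no cycle. A composite pattern, such as $p^1\circ p^2$, is obtained by gluing two non-circular patterns at a \emph{join state}.

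A derivation $A_1,A_2,\dots$ starts with an enabled copy of an initial pattern. A rule with left side $p$ grafts a fresh copy of a pattern $p^3$ onto the join state $j$ of an enabled copy of $p$, provided the result is deterministic. The initial state of $p^3$ is identified with $j$. If $p^3$ is not circular, its exit state receives copies of the transitions that $j$ has in $p$. The new copy and the two halves of $p$ then become enabled. Circular initial patterns may also be grafted onto the initial state.

We call a PRS \emph{conflict-free} if no two rules with the same left side graft patterns that have a common first letter. A derivation is \emph{fair} if every application that becomes possible is eventually made. Its \emph{limit automaton} is the union of the $A_i$, completed by one sink, and accepts the \emph{limit language} $\bigcup_iL(A_i)$. With conflicts, the limit can depend on infinitely many arbitrary choices, and we make no claim about that case.

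\section{Recursive State Machines}\label{sec:rsm}

We generalize patterns by allowing several exits. The resulting model is a deterministic, single-entry version of recursive state machines \cite{Alur05}.

\begin{definition}[RSM]
An RSM is a finite set of disjoint \emph{modules}, including a \emph{main} module. A module $p$ has a finite set $V_p$ of \emph{nodes} and a finite set $X_p$ of \emph{exits}. Its \emph{targets} are $T_p=V_p\cup X_p$. There are two kinds of node:
\begin{itemize}
\item a \emph{plain} node $q$ has a bit and a transition $\delta(q,a)\in T_p$ for each $a\in\Sigma$;
\item a \emph{box} $b$ has a module $\pi(b)$ and a \emph{wiring} $\iota_b:X_{\pi(b)}\to T_p\setminus\{b\}$.
\end{itemize}
One plain node $e_p$ is the \emph{entry} of $p$. The main module has no exits. The RSM is \emph{injective} if all its wirings are.
\end{definition}

The \emph{unfolding} $U_p$ of $p$ recursively replaces each box by a copy of its module. Formally, an \emph{instance} is a sequence $\alpha=b_1\cdots b_d$, where $d\ge0$, $b_1$ is a box of $p$, and $b_{i+1}$ is a box of $\pi(b_i)$. Its module is $\pi(b_d)$, or $p$ if $d=0$. The states of $U_p$ are the exits of $p$, which have no outgoing transitions, and the sequences $\alpha q$, where $q$ is a plain node of the module of $\alpha$. The state $\alpha q$ has the bit of $q$, has \emph{depth} $d$, and \emph{lies in} every prefix of $\alpha$. A target $t$ of the module of $\alpha$ denotes the state
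\[
\sem{\alpha,t}=\begin{cases}
\alpha t & \text{if $t$ is plain},\\
\alpha\, t\, e_{\pi(t)} & \text{if $t$ is a box},\\
\sem{\alpha',\iota_b(t)} & \text{if $t$ is an exit and }\alpha=\alpha'b,\\
t & \text{if $t$ is an exit and }\alpha=\eps.
\end{cases}
\]
The letter $a$ leads from $\alpha q$ to $\sem{\alpha,\delta(q,a)}$. The initial state is $e_p$, and unreachable states are discarded. The unfolding $U$ of the RSM is that of its main module. It is a complete automaton.

Let $w(p,t)$ be the least word reaching $\sem{\eps,t}$ in $U_p$, when there is one. The \emph{thickness} $\tau$ is the maximum of $1$ and the lengths of these words. The \emph{size} $n$ is $|\Sigma|$ plus the total number of nodes and exits. Unless other parameters are named, \emph{polynomial} means bounded by a fixed polynomial in $n$ and $\tau$.

The dependence on $\tau$ cannot be avoided. The languages $\{a^j\}$ and $\{a^{j+1}\}$ have RSMs of size $O(\log j)$, but their minimal automata have the same ball of radius $j-1$.

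\subsection{Examples}

Let $p$ have entry $e$, another plain node $q$, exits $\mathit{ret}$ and $\mathit{sink}$, and a box $\beta$ with module $p$, wired by $\mathit{ret}\mapsto q$ and $\mathit{sink}\mapsto\mathit{sink}$. Let $\delta(e,a)=\beta$ and $\delta(e,x)=\delta(q,b)=\mathit{ret}$, and send all other transitions to $\mathit{sink}$. The words reaching $\mathit{ret}$ form the language $\{a^ixb^i:i\ge0\}$ mentioned in the introduction. Appendix~\ref{app:express} proves two general statements.

\begin{proposition}\label{prop:dpda}
Every deterministic pushdown automaton (DPDA) has an equivalent RSM of size polynomial in its own size. This RSM is injective if the DPDA has no $\eps$-moves. Moreover, every RSM has the same unfolding as some injective RSM, which may be exponentially larger.
\end{proposition}

\begin{proposition}\label{prop:prs}
The limit automaton of a fair derivation of a conflict-free PRS $\prs$ is the unfolding of an injective RSM whose size and thickness are polynomial in the size of $\prs$.
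\end{proposition}

\section{Reducers}\label{sec:reducers}

\begin{definition}[Reducer]
A \emph{reducer} $H$ is a complete DFA whose states carry labels. A label is $0$, $1$, $\bot$, or a \emph{rule} $\ell\to r$, where $\ell,r\in\Sigma^*$ and $r<\ell$. The \emph{size} of $H$ is the maximum of its number of states and the lengths of the words $\ell$.
\end{definition}

The label of a word $w$ is that of $H(w)$. A word is \emph{open} if all its prefixes, including itself, have label $0$ or $1$. It is \emph{exposed} if all its proper prefixes are open. An exposed word $w$ with label $\ell\to r$ \emph{rewrites} to $ur$ if $w=u\ell$ and $ur$ is exposed. An exposed word that is not open and does not rewrite is \emph{stuck}.

The language $L(H)$ is defined by the following process. While the word is not open, take its shortest non-open prefix. Reject if this prefix is stuck, and otherwise replace it by the word it rewrites to. Each step makes the word smaller. If an open word is reached, accept iff its label is $1$.

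\begin{definition}[Errors and Faults]
Let $w$ be an exposed word whose run in $G$ is defined. It is an \emph{error} of $H$ in $G$ if one of (E1)--(E3) holds, and a \emph{fault} if one of (E1)--(E4) holds:
\begin{description}
\item[(E1)] $w$ is open and its label is not the bit of $G(w)$;
\item[(E2)] $w$ is stuck;
\item[(E3)] $w$ rewrites to $w'$, and $G(w')$ is defined and differs from $G(w)$;
\item[(E4)] $w$ is open and is not least in $G$.
\end{description}
\end{definition}

An error or fault in a fragment of $G$ is also one in $G$. An error in a quotient of $G$ is an error in $G$. If $G$ is complete and $H$ has no error in $G$, then $L(H)=L(G)$: the process is never stuck, preserves the state of $G$, and ends with its bit.

Every automaton suggests its own rules.

\begin{definition}[Canonical Labeling]
If $w$ is least in $G$, then $\lambda_G(w)$ is the bit of $G(w)$. If $w$ is not a border word, then $\lambda_G(w)=\bot$. Otherwise, for each proper prefix $u$ of $w$, let $r_u$ be the smallest word such that $ur_u$ is a border word and $G(ur_u)=G(w)$. Take the longest $u$ with $ur_u<w$, write $w=u\ell$, and set $\lambda_G(w)=(\ell\to r_u)$.
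\end{definition}

The prefix $u=\eps$ always qualifies, so $\lambda_G$ is well defined. The notions above make sense for any labeling of words. For $\lambda_G$, the open words are the least words, and every other border word rewrites to a border word with the same state. Hence $\lambda_G$ has no fault in $G$. The following lemma is proved in Appendix~\ref{app:least}.

\begin{lemma}\label{lem:small}
For every RSM, some reducer of polynomial size has no error in its unfolding $U$. If the RSM is injective, then $\lambda_U$ itself is computed by a reducer of polynomial size.
\end{lemma}

\section{Inference Algorithm}\label{sec:inference}

We use Angluin's $L^*$ \cite{Ang87} in the following form. Suppose a labeling of words is computed by a DFA with $K$ labeled states. The deterministic algorithm $L^*$ asks for labels of words and proposes hypotheses, each with at most $K$ states and using only labels it has seen. Suppose each hypothesis, until we stop, is answered by a word of length at most $c$ that it labels wrongly. Then there are at most $K$ hypotheses, and the running time is polynomial in $K$, $c$, $|\Sigma|$ and the length of a label. The result is stated in \cite{Ang87} for two labels, but the algorithm and its proof use labels only through equality tests.

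\paragraph{Main steps of the algorithm.}
The input is a finite automaton $D$.
\begin{enumerate}
\item Run $L^*$, answering each query $w$ with $\lambda_D(w)$, until it proposes a reducer $H$.
\item If $H$ has no fault in $D$, return $H$. Otherwise let $w$ be its smallest fault.
\item List the prefixes of $w$. If $\lambda_D(w)$ is a rule, also list the prefixes of the word to which $\lambda_D$ rewrites $w$. Give $L^*$ the smallest listed word on which $H$ and $\lambda_D$ differ, and resume step 1.
\end{enumerate}
Step 3 always finds a word, since otherwise $w$ would be a fault of $\lambda_D$ too.

We do not ask that $H$ agree with $\lambda_D$ everywhere. Where $D$ lacks transitions, $\lambda_D$ may differ from $\lambda_U$. In contrast, a fault in $D$ is always a fault in $U$.

\subsection{Correctness}

\begin{theorem}\label{thm:main}
The inference algorithm runs in time polynomial in $|D|$ and $|\Sigma|$ on every input. For every injective RSM with unfolding $U$, there are a fragment $C$ of $U$ and a reducer $H$, both of polynomial size, such that $L(H)=L(U)$ and the algorithm returns $H$ on every fragment of $U$ that contains $C$.
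\end{theorem}

The proof is in Appendix~\ref{app:correct}. The algorithm is told neither $n$ nor $\tau$. By Proposition~\ref{prop:dpda}, every DCFL is the language of such a $U$.

\subsection{Deviations from the Ideal Input}

\paragraph{Merged states}
Merging equivalent states can destroy the nesting of instances, so Theorem~\ref{thm:main} does not apply to quotients. However, the first reducer of Lemma~\ref{lem:small} has no error in any quotient. We show that a reducer for a wrong language always has an error close to the initial state.

\begin{lemma}\label{lem:shallow}
Let $U$ be the unfolding of an RSM, and let $H$ be a reducer of size $h$ with $L(H)\neq L(U)$. Then $H$ has an error in the ball of radius $7n^2h^2\tau$ of every quotient of $U$.
\end{lemma}

The \emph{search algorithm} enumerates reducers in a fixed order of nondecreasing size, and returns the first one with no error in $D$.

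\begin{theorem}\label{thm:quotient}
There is a polynomial $\rho$ with the following property. Let $G$ be any quotient of the unfolding of an RSM, injective or not, and let $D$ be a fragment of $G$ containing its ball of radius $\rho(n,\tau)$. Then the search algorithm returns a reducer of polynomial size for $L(G)$, in time $2^{\mathrm{poly}(n,\tau)}|D|$.
\end{theorem}

Both claims are proved in Appendix~\ref{app:quotient}. Taking $G$ minimal gives a statement about the languages alone.

\begin{corollary}
Suppose two DCFLs have RSMs of size at most $n$ and thickness at most $\tau$. If their minimal automata have isomorphic balls of radius $\rho(n,\tau)$, then they are equal.
\end{corollary}

\paragraph{Noise}
Only a trusted part of an extracted DFA has to be a fragment of $G$. The rest may be arbitrary. In particular, say that a complete DFA $A$ is \emph{right to radius $r$} if its ball of radius $r$ is isomorphic to that of $G$. The fragment $C$ of Theorem~\ref{thm:main} lies in the ball of radius $|C|$. So, in the setting of either theorem, it is enough that $A$ be right to a polynomial radius.

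If this radius is unknown, the balls of radius $0,\dots,|A|$ give a list of $|A|+1$ outputs that includes a correct one. Suppose instead that we have a sequence in which $A_i$ is right to radius $f(i)$ for all large $i$, where $f$ is known and tends to infinity, however slowly. Then the outputs on these balls converge to one correct reducer. For the search algorithm, it is the first reducer with no error in $G$.

\paragraph{Simultaneous rule applications}
Every DFA in a fair derivation of a conflict-free PRS $\prs$ is a fragment of the limit automaton. It remains one when correct transitions to the sink are added. By Proposition~\ref{prop:prs} and Theorem~\ref{thm:main}, one such DFA yields the limit language as soon as it contains a fixed set of transitions, of size polynomial in that of $\prs$. The number of rules applied at once, and their order, are irrelevant.

The transitions to the sink cannot be left out. Call $A_2,A_4,A_6,\dots$ a \emph{halved sequence} if $A_1,A_2,A_3,\dots$ is a fair derivation of a conflict-free PRS.

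\begin{theorem}\label{thm:lower}
For every $k\ge1$ there is a conflict-free PRS $\prs$ of size $O(k^2)$ with the following property. Suppose a learner, on every halved sequence, eventually outputs only grammars for the limit language. Let $C$ be a set of non-sink states of the limit automaton of $\prs$. If the learner is correct on every initial part of a halved sequence of $\prs$ whose last DFA contains $C$, then $|C|\geq 2^k$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Converting a Reducer to a CFG}\label{sec:cfg}

\begin{theorem}\label{thm:cfg}
Given a reducer $H$, one can construct a DPDA and a CFG for $L(H)$ in time polynomial in $|\Sigma|$ and the size of $H$.
\end{theorem}

\begin{proof}
If $\eps$ is not open, then $L(H)=\emptyset$. Otherwise the DPDA keeps an open word $u$ on its stack, together with the run of $H$ on it. Its control holds at most one pending letter $a$.

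If $ua$ is open, it pushes $a$. If $ua$ has label $\ell\to r$, it checks that $\ell$ ends in $a$ and pops the rest of $\ell$, comparing letters. It then pushes all but the last letter of $r$, checking that the stack word stays open. The last letter of $r$, if there is one, becomes pending. The label $\bot$ or a failed check causes rejection. When no letter is pending, the DPDA is accepting iff the stack word has label $1$, and the next input letter becomes pending.

This is the process that defines $L(H)$. The usual triple construction converts the DPDA to a CFG in polynomial time. \qed
\end{proof}

Together with Lemma~\ref{lem:small} and Proposition~\ref{prop:dpda}, this also shows that injective RSMs accept exactly the DCFLs.

\section{Related work}\label{sec:related}

\paragraph{Extracting grammars from networks.}
The problem, and the view of extracted DFAs as parts of a recursively built automaton, come from Yellin and Weiss \cite{YW21}. Barbot et al.\ \cite{Barbot21} and da Silva and Yovine \cite{SY26} extract visibly pushdown grammars by queries. Mu\v{s}kardin and Burgstaller \cite{MB25} learn visibly pushdown automata from samples. These methods are told which letters push and which pop. V-Star \cite{JT24} infers this nesting structure, still for visibly pushdown grammars.

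\paragraph{Learning from a part of an infinite automaton.}
Fahmy and Biermann \cite{FB93} proposed learning a machine by decomposing an initial part of its minimal automaton. This approach was developed for one-counter automata \cite{FR95,BPS22} and real-time two-counter automata \cite{FR96}. The closest result to ours is that of Mathew, Penelle and Sreejith \cite{MPS25}. They recover a deterministic one-counter automaton in polynomial time from a DFA that is correct on words of polynomial length, and they also analyze least words. They need only correct acceptance, whereas we need to know which words reach the same state. We know of no earlier polynomial bound of this kind for all DCFLs.

\paragraph{Sources of our tools.}
RSMs are from \cite{Alur05}, and their unfoldings belong to the theory of pushdown graphs and graph grammars \cite{MS85,Cau08}. Reducers are a variant of the controlled rewriting systems by which Chottin \cite{Cho79} and S\'enizergues \cite{Sen90} describe deterministic languages. What we add is their quantitative analysis and their inference. The types of Appendix~\ref{app:least} resemble Cannon's cone types \cite{Can84}. Theorem~\ref{thm:main} follows the format of identification in polynomial time and data \cite{dlH97}, and obtains its data by simulating a query learner, as in \cite{GM96}. Lemma~\ref{lem:chain} is the familiar elimination of variables for infinite trees \cite{Cou83}, which is also used for DPDA equivalence \cite{Jan10}. The last step in the proof of Theorem~\ref{thm:lower} follows Gold's argument about positive data \cite{Gold67}.

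\section{Future Directions}\label{sec:future}

The search algorithm takes exponential time, and the ball it reads may have exponentially many states. We do not know whether the bounds of Theorem~\ref{thm:main} can be achieved for minimal automata. Our algorithms also assume that the trusted fragment has no mistakes. Tolerating mistakes inside it, and measuring how far DFAs extracted from real networks can be trusted, are natural next steps. Nondeterministic context-free languages remain open.

\appendix

\section{Observations on Least Words}\label{app:least}

Let $\alpha$ be a reachable instance with module $p$, and let $u_\alpha$ be the least word of its entry $\alpha e_p$. We use three observations.
\begin{description}
\item[(O1)] A transition from outside $\alpha$ into $\alpha$ ends at its entry. A transition raises the depth by at most one.
\item[(O2)] Send each non-exit state $z$ of $U_p$ to $\alpha z$, and each exit $x$ to $\sem{\alpha,x}$. This map preserves transitions and sends exits outside $\alpha$. It is injective if the RSM is.
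\item[(O3)] The least word of $\alpha z$ is $u_\alpha$ followed by the least word of $z$ in $U_p$. Hence the least word of a state of depth $d$ has length at most $(d+1)\tau$.
\end{description}
For (O1), note that every transition of $U$ ends in some $\sem{\gamma,t}$, where $t$ is a node and the source lies in $\gamma$. Observation (O2) follows by induction on $\alpha$, using $\iota_b(x)\neq b$. For (O3), split a run to $\alpha z$ at the moment it last enters $\alpha$.

Let $u$ be least in $U$, with $U(u)=b_1\cdots b_dq$. For $0\le i\le d$, let $\alpha_i=b_1\cdots b_i$ have module $p_i$, and write $u=u_iv_i$ with $u_i=u_{\alpha_i}$. Call level $i$ \emph{tight} if $v_i$ is a prefix of $w(p_i,t)$ for some target $t$. Level $d$ is tight. The \emph{anchor} of $u$ is its smallest tight level $i$, and its \emph{type} is $\theta(u)=(p_i,v_i)$. There are at most $n(\tau+1)$ types.

\begin{lemma}\label{lem:type}
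Let $u$ be least, with anchor $i$.
\begin{enumerate}
\item If $uv$ is least, then $U(uv)$ lies in $\alpha_i$, and the anchor of $uv$ is at least $i$.
\item The type $\theta(u)$ and the word $v$ determine whether $uv$ is least, and if so, its bit and its type.
\item If the RSM is injective and $uv,uv'$ are border words, then $\theta(u)$, $v$ and $v'$ determine whether $U(uv)=U(uv')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $j\le d$ be largest such that $U(uv)$ lies in $\alpha_j$, and suppose $j<i$. Then $U(uv)$ begins with $\alpha_jt$ for a node $t\ne b_{j+1}$. By (O3), $uv$ has the prefix $u_jw(p_j,t)$, and from the end of this prefix onwards all states of its run begin with $\alpha_jt$. The state $U(u)$ does not, so $u$ is a prefix of $u_jw(p_j,t)$. Thus level $j$ is tight for $u$, a contradiction. Finally, a level $j<i$ is not tight for $uv$, since $v_j$ is a prefix of $v_jv$.

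(2) By (1) and (O3), $uv$ is least iff $v_iv$ is the least word of a non-exit state of $U_{p_i}$. That state determines the bit, and which of the levels from $i$ onwards are tight. By (1) it therefore determines the type.

(3) By the proof of (2), the runs of $v_iv$ and $v_iv'$ are defined in $U_{p_i}$. By (O2), they end in the same state iff $U(uv)=U(uv')$. \qed
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:small}.}
For a least word $u$ with anchor $i$, put
\[
j=\max(i-1,0),\qquad \kappa(u)=(\theta(u_j),p_j,v_j).
\]
Either $(p_j,v_j)=\theta(u)$, or $v_j=w(p_j,b_i)v_i$. So $|v_j|\le2\tau$, and $\kappa$ takes at most $(n+1)n^2(\tau+1)^2$ values.

By Lemma~\ref{lem:type}(2) applied to $u_j$, the value $\kappa(u)$ determines the bit of $U(u)$ and, for each letter $a$, whether $ua$ is least. If it is, then $\kappa(ua)$ is determined as well. Indeed, the anchor $i'$ of $ua$ is at least $i\ge j$, so $i'-j$ can be read off the run of $v_ja$ in $U_{p_j}$. Put $j'=\max(i'-1,0)$. If $i'>j$, then $j'=i'-1\ge j$. If $i'=j$, then $i=j=0$ and $j'=j$. In both cases the run of $v_ja$ gives the module at level $j'$ and the position at which that level begins. Lemma~\ref{lem:type}(2) then gives the type of the prefix of $ua$ ending at this position.

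We thus obtain a DFA of polynomial size. Its states are the values $\kappa(u)$, labeled by their bits; the pairs $(\kappa(u),a)$ for which $ua$ is not least; and a sink labeled $\bot$, to which all transitions from the pairs lead. It remains to label the pairs.

Suppose $ua$ is not least, and let $z=U_{p_j}(v_ja)$. We claim that $v_ja$ is not the least word of $z$. If $z$ is not an exit, this follows from (O3). If $z$ is an exit, then $j>0$, as the main module has none. So $j=i-1$ is not tight, and $v_ja\ne w(p_j,z)$.

Let $r<v_ja$ be the least word of $z$. Its proper prefixes are least words of non-exit states. By (O2) and (O3), $u_jr$ is a border word and $U(u_jr)=U(ua)$. Labeling $(\kappa(u),a)$ by $v_ja\to r$ therefore gives a reducer with no error in $U$.

Now let the RSM be injective. Since $u_jr<ua$, the prefix chosen in the definition of $\lambda_U(ua)$ extends $u_j$. Hence $\lambda_U(ua)$ depends only on $v_ja$, on which extensions of $u_j$ are border words, and on which of these reach the same state. By Lemma~\ref{lem:type} it is determined by $(\kappa(u),a)$, so we may use it as the label instead. In both constructions the left sides have length at most $2\tau+1$. \qed

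\section{Correctness of the Inference Algorithm}\label{app:correct}

Throughout this appendix $U$ is the unfolding of an injective RSM. We first show that each label can be fixed by a small fragment.

\begin{lemma}\label{lem:witness}
For every word $w$ there is a fragment $W(w)$ of $U$, of size polynomial in $n$, $\tau$ and $|w|$, such that $\lambda_D(w)=\lambda_U(w)$ for every fragment $D$ of $U$ containing $W(w)$.
\end{lemma}

\begin{proof}
If $D$ contains the run of the least word of a state of $U$, then that word is also the least word of this state in $D$. Put into $W(w)$ the run of $w$ and the runs of the least words of all states on it. Then a prefix of $w$ is least in $D$ iff it is least in $U$. This settles the claim unless $w$ is a border word that is not least.

In that case, fix a proper prefix $u$ of $w$, and let $r_u$ be as defined in $U$. Say that a state is \emph{below} $u$ if $u$ is a prefix of its least word in $U$. A \emph{port} is a state that is not below $u$ but has an incoming transition from a state $y$ below $u$.

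A port has the form $\sem{\alpha,t}$, where $y$ lies in $\alpha$ and $t$ is a node of the module $p$ of $\alpha$. By (O3), its least word is $u_\alpha w(p,t)$, so $u$ is not a prefix of $u_\alpha$. Both $u$ and $u_\alpha$ are prefixes of the least word of $y$, so $u_\alpha$ is a proper prefix of $u$. Distinct instances have distinct entries. Hence there are at most $n|u|$ ports, with least words of length at most $|u|+\tau$.

For every $u$, add to $W(w)$ the runs of these least words and the run of $ur_u\le w$. We show that $r_u$ is the same in $D$ as in $U$. Clearly $ur_u$ is a border word of $D$. Conversely, let $ur$ be a border word of $D$ with the same state as $w$. If $r=\eps$, then $r_u=\eps$. Otherwise write $r=r'a$.

Every state on the run of $r'$ from $U(u)$ is below $u$. If not, the first exception is a port whose least word in $D$ extends $u$, although $D$ contains its least word in $U$, which does not. So the least word of $U(ur')$ has the form $ur''$, with $r''\le r'$. Then $ur''a$ is a border word of $U$ with the same state as $w$, and $r_u\le r''a\le r$. \qed
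\end{proof}

\begin{lemma}\label{lem:short}
If a reducer $H$ of size $h$ has a fault in $U$, then its smallest fault has length at most $h+hn(\tau+1)$.
\end{lemma}

\begin{proof}
Suppose the smallest fault $w$ is longer, and write $w=uv$ with $|v|=h$. If $w$ rewrites, it rewrites to a word of the form $uv'$. By (E4), every open word smaller than $w$ is least. So $u$ is open and least, and $uv$ and $uv'$ are border words.

Two prefixes of $u$ have the same state of $H$ and the same type. Delete the factor between them. By Lemma~\ref{lem:type}(2), the resulting word $u'$ is open and least, with $H(u')=H(u)$ and $\theta(u')=\theta(u)$. The word $u'v$ is exposed and has the same label as $w$. It is stuck if $w$ is, and it rewrites to $u'v'$ if $w$ rewrites to $uv'$.

By Lemma~\ref{lem:type}, $u'v$ is least iff $w$ is, in which case their states have the same bit. Also $U(u'v)=U(u'v')$ iff $U(uv)=U(uv')$. So $u'v$ is a shorter fault, a contradiction. \qed
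\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Consider any input $D$. Its border words can be listed by breadth-first search, so $\lambda_D$ can be evaluated in polynomial time. The prefix tree of the border words, with a sink added, computes $\lambda_D$ and has at most $|\Sigma||D|+2$ states. The proper prefixes of a smallest fault are open and are not faults, so they are least. Step 2 therefore only has to test border words. The words listed in step 3 are border words too, and have length at most $|D|$. The time bound follows from that of $L^*$.

Now imagine running the algorithm with the infinite automaton $U$ in place of $D$. By Lemma~\ref{lem:small}, there are polynomially many hypotheses, each of polynomial size. By Lemma~\ref{lem:short}, all faults and listed words have polynomial length. So this \emph{ideal run} consults the labels of polynomially many words, each of polynomial length. It ends with a reducer $H$ that has no fault in $U$, whence $L(H)=L(U)$.

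Let $C$ be the union of the fragments $W(w)$ over all consulted words $w$, which include the faults found in step 2. For each such fault that the current hypothesis rewrites, add the run of the rewritten word. Then $C$ has polynomial size.

Let $D$ be a fragment of $U$ containing $C$. We show by induction that the run on $D$ coincides with the ideal run. The consulted labels agree by Lemma~\ref{lem:witness}. Suppose a hypothesis has smallest fault $w$ in $U$. Then $D$ contains the runs of $w$, of the word it rewrites to, and of the least word of $U(w)$. So $w$ is a fault in $D$. It is the smallest one, because every fault in $D$ is a fault in $U$. For the same reason $H$ has no fault in $D$, and is returned. \qed

\section{Inference from Quotients}\label{app:quotient}

A \emph{tree} over a set of variables is a possibly infinite tree whose leaves are variables, and whose inner nodes carry a bit and have one child for each letter. Trees without variables correspond to languages. A \emph{valuation} replaces each variable by such a tree. It \emph{satisfies} an equation between two trees if it makes them equal.

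\begin{lemma}\label{lem:chain}
Let $E_1,\dots,E_m$ be equations over $k$ variables. Suppose that for each $a\le m$, a valuation $\sigma_a$ satisfies $E_1,\dots,E_{a-1}$ but not $E_a$. Then $m\le k+1$.
\end{lemma}

\begin{proof}
We use induction on $k$, and may assume $m\geq2$. The two sides of $E_1$ differ, since $\sigma_1$ does not satisfy it. Take a shortest position at which their labels differ. Since $\sigma_2$ satisfies $E_1$, one side has a variable $x$ there, and the other has a subtree $t\neq x$. In particular $k\ge1$.

Every solution of $E_1$ satisfies $x=t$. Substituting $t$ for $x$ in $t$ repeatedly converges to a tree $t^*$ without $x$, because $x$ is not at the root of $t$. Every solution of $E_1$ then satisfies $x=t^*$. So replacing $x$ by $t^*$ in $E_2,\dots,E_m$ does not change which of them $\sigma_2,\dots,\sigma_m$ satisfy. The new equations use $k-1$ variables, and therefore $m-1\le k$. \qed
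\end{proof}

\paragraph{Proof of Lemma~\ref{lem:shallow}.}
Let $G$ be a quotient of $U$, and let $G_0$ be the minimal automaton of $L(U)$. Since $L(H)\ne L(U)$, $H$ has an error $w$ in $G_0$. Every error in $G_0$ is an error in $G$. So it suffices to find one whose run, and the run of the word it rewrites to, stay in the required ball. The word itself may be long.

If $|w|\le h$ we are done. Otherwise write $w=\hat uv$ with $|v|=h$. Call $u$ \emph{admissible} if it is open and $H(u)=H(\hat u)$. For all admissible $u$, the words $uv$ are exposed and have the same label. If $w$ is stuck, then they all are, and we choose $u$ with $|u|<h$. Otherwise either they are all open, and we put $v'=v$, or each rewrites to $uv'$ for one fixed word $v'$.

Call an admissible $u$ \emph{bad} if $uv$ is an error in $G_0$. This depends only on $U(u)$. Choose a bad $u$ for which the depth $d$ of $U(u)$ is minimal, and among these a shortest one.

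\smallskip\noindent\emph{Step 1: $d<4n^2h^2$.}
Let $\alpha_0,\dots,\alpha_d$ be the instances in which $U(u)$ lies, from the outside in. Write $u=f_iy_i$, where $f_0=\eps$ and $f_i$ ends when the run last enters $\alpha_i$. Color level $i$ by the module of $\alpha_i$ and the state $H(f_i)$. There are at most $nh$ colors.

Let $i_1>\dots>i_m$ have the same color, with module $p$, and put $z_c=U_p(y_{i_c})$. For $a\ge c$, the word $f_{i_a}y_{i_c}$ is admissible. It reaches the state $\alpha_{i_a}z_c$, of depth $d-(i_c-i_a)$. By the choice of $u$, it is bad if and only if $a=c$.

We express this by equations. The variables are the pairs $(x,s)$, where $x$ is an exit in $U_p$ and $s$ is a suffix of $v$ or $v'$. There are $k\le n(2h+1)$ of them. For a state $z$ of $U_p$, let $t(z)$ be the tree obtained by unrolling $U_p$ from $z$, where each exit $x$ becomes the leaf $(x,\eps)$. For $y\in\{v,v'\}$, let $t(z,y)=t(z')$ if $y$ leads from $z$ to $z'$. If instead the run stops at an exit $x$ with a nonempty suffix $s$ unread, let $t(z,y)$ be the leaf $(x,s)$.

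Let $\sigma_a$ send $(x,s)$ to the language accepted in $U$ from the state reached by reading $s$ from $\sem{\alpha_{i_a},x}$. By (O2), $\sigma_a$ sends $t(z_c,y)$ to the language accepted from $U(f_{i_a}y_{i_c}y)$.

If the error is of kind (E3), let $E_c$ be the equation $t(z_c,v)=t(z_c,v')$. If it is of kind (E1), only the bit at the root matters. In that case we replace each value of $\sigma_a$, and each $t(z_c,v)$ that is not a leaf, by the variable-free tree carrying its root bit everywhere. We let $E_c$ equate $t(z_c,v)$ with the tree carrying the label of $w$ everywhere.

In both cases, for $a\ge c$, the valuation $\sigma_a$ satisfies $E_c$ iff $f_{i_a}y_{i_c}$ is not bad. Lemma~\ref{lem:chain} gives $m\le k+1\le4nh$. Hence $d+1\le 4n^2h^2$.

\smallskip\noindent\emph{Step 2: all states on the run of $u$ have depth at most $d+nh^2$.}
A \emph{visit} to an instance begins when the run enters it and ends with the letter that next leaves it. The only unfinished visits are to $\alpha_0,\dots,\alpha_d$. A finished visit reads a word that leads from the entry of some module to one of its exits. Color the visit by this exit and by the states of $H$ at its beginning and end. There are at most $nh^2$ colors.

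Suppose two nested finished visits had the same color. Replacing the word of the outer visit by that of the inner one would give a shorter admissible word reaching $U(u)$. This contradicts the choice of $u$. So finished visits are nested at most $nh^2$ deep.

\smallskip
By (O1), all states on the runs of $uv$ and $uv'$ have depth at most $d+nh^2+h<6n^2h^2$. By (O3), every transition on these runs lies on the run of a word of length at most $6n^2h^2\tau+1$. The same then holds for their images in $G$. \qed

\paragraph{Proof of Theorem~\ref{thm:quotient}.}
Let $h_0(n,\tau)$ be the polynomial bound of Lemma~\ref{lem:small}, and put $\rho=7n^2h_0^2\tau$. The reducer of that lemma has no error in $U$, hence none in $G$ or $D$. So the search returns a reducer of size at most $h_0$. It has no error in the ball of radius $\rho$, so its language is $L(G)$ by Lemma~\ref{lem:shallow}.

To test a reducer $H$ of size $h$, first try all words of length at most $h$. Then compute by graph search the pairs $(H(u),D(u))$ with $u$ open, of which there are at most $h|D|$. For each pair and each $v\in\Sigma^h$, test whether $uv$ is an error. This depends only on the pair and on $v$. There are $2^{\mathrm{poly}(n,\tau)}$ reducers of size at most $h_0$, which gives the time bound. \qed

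\section{The Lower Bound}\label{app:lower}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We use patterns that differ only in one missing loop. A second rule application adds the loop, and so hides which pattern was used.

Let $m=k+1$ and $\Sigma=\{0,1,b,c\}$. For $1\le s\le m$, let $g_s$ be a path of $s$ transitions labeled $b$, with a $c$-loop at each interior state. For $a\in\{0,1\}$, define the composite patterns
\[
e_{a,s}=a\circ g_s,\qquad p_{a,s}=e_{a,s}\circ g_{m+1-s}.
\]
The base patterns are $0$, $1$, the $g_s$, and the circular pattern consisting of one $c$-loop. A join state carries no loop within its pattern. So each composite has exactly one decomposition into two of these patterns, as \cite{YW21} requires.

Let $B$ be a partial DFA over $\{0,1\}$, with states among $1,\dots,m$ and initial state $1$. The PRS $\prs_B$ has initial pattern $p_{0,1}$ and the following rules:
\begin{itemize}
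\item graft a $c$-loop onto the join state of $p_{a,s}$, which enables $e_{a,s}$;
\item graft $p_{a',s'}$ onto the join state of $e_{a,s}$, whenever $a'$ leads from $s$ to $s'$ in $B$.
\end{itemize}
It is conflict-free and has size $O(k^2)$. A fair derivation creates one copy of some $p_{a,s}$ for each word $x$ on which $B$ is defined. We call $x$ the \emph{address} of the states created with that copy.

Consider fair derivations in which every copy receives its loop immediately. With the loop added, $p_{a,s}$ no longer depends on $s$. So the halved sequence depends only on the list of addresses, in order of creation.

Let $\prs=\prs_B$ for a complete $B$. For $w\in\{0,1\}^k$, let $B_w$ be undefined exactly on the words beginning with $w$, for which $k+1$ states suffice. The limit language of $\prs$ contains words beginning with $0w$, while that of $\prs_{B_w}$ does not.

If $|C|<2^k$, then for some $w$ no state of $C$ has an address beginning with $w$. Take a halved sequence of $\prs_{B_w}$ of the above form. Each of its initial parts is also an initial part of a halved sequence of $\prs$, and from some point on its DFAs contain $C$. From then on the learner outputs grammars for the limit language of $\prs$. It therefore fails on $\prs_{B_w}$, a contradiction. \qed

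\section{The Expressibility of an RSM}\label{app:express}

\paragraph{Proof of Proposition~\ref{prop:dpda}.}
We use a standard normal form for DPDAs. The bottom marker is never popped. Each pair $(q,Y)$ of a state and a top symbol either pops $Y$ by an $\eps$-move, or is a \emph{reading} pair, with a move on every letter. Acceptance depends only on the reading pair reached after the input.

This form is obtained in polynomial time. Keep a bit in the control recording whether a final state has been seen since the last letter. For each pair, determine whether its $\eps$-run pops the symbol, stops without doing so, or diverges. In the second case, compose the run with the next move. After a blocked or diverging run, every letter leads to a rejecting state. No $\eps$-moves are introduced if there were none.

Create a module $p_{q,Y}$ for each reading pair. Its only plain node is its entry, which is final iff the pair is accepting. It has one exit for each control state, or no exits if $Y$ is the bottom marker. Suppose the move on $a$ enters state $q'$ and replaces $Y$ by $Y_1\cdots Y_k$, with $Y_1$ on top. For each control state $s$, define targets $t(a,j,s)$ by downward induction on $j$:
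\begin{itemize}
\item $t(a,k+1,s)$ is the exit $s$, which is not needed if $Y$ is the bottom marker;
\item if $(s,Y_j)$ pops by an $\eps$-move to state $s'$, then $t(a,j,s)=t(a,j+1,s')$;
\item otherwise $t(a,j,s)$ is a new box with module $p_{s,Y_j}$, whose wiring sends each exit $s'$ to $t(a,j+1,s')$.
\end{itemize}
The letter $a$ leads from the entry to $t(a,1,q')$. The main module is that of the initial pair.

A box created for $Y_j$ stands for the stack symbols $Y_{j+1}\cdots Y_k$. Under this correspondence, induction on the input shows that the state of the unfolding describes the configuration of the DPDA. If there are no $\eps$-moves, the second case never occurs and all wirings are injective. The thickness is at most $1+k_0\tau_0$. Here $k_0$ is the length of the longest pushed string, and $\tau_0$ bounds the length of a shortest word popping a given symbol between two given states, whenever such a word exists.

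To make an arbitrary RSM injective, create a module $(p,\sim)$ for each module $p$ and each equivalence relation $\sim$ on $X_p$. It is a copy of $p$ with equivalent exits identified. Its box $b$ has the module $(\pi(b),\sim')$, where $x\sim'x'$ iff $\iota_b(x)$ and $\iota_b(x')$ coincide after this identification. The induced wirings are injective, and the unfolding is unchanged up to isomorphism. \qed

\paragraph{Proof of Proposition~\ref{prop:prs}.}
Since $\prs$ is conflict-free and the derivation is fair, every initial or grafted copy of a pattern $p$ eventually receives the same grafts at the same set $J(p)$ of join states. A state $j\in J(p)$ is neither the initial nor the exit state of $p$, and has no loop in $p$.

Create a module $\Pi(p,j)$ for each $j\in J(p)$. Its entry stands for $j$. Its exits are the distinct successors of $j$ in $p$, and one exit for the sink. Its other nodes are the new states of the patterns grafted at $j$. A state $j'\in J(p^3)$ of such a pattern $p^3$ is a box with module $\Pi(p^3,j')$, wired to the successors of $j'$ in that copy and to the sink exit. This wiring is injective and avoids the box itself.

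All other nodes are plain and keep their transitions in the limit automaton. In particular, the transitions that $j$ has in $p$, and their copies at the exit states of non-circular grafts, lead to exits. The main module is built in the same way from $A_1$ and the grafts at its initial state, with the sink as a plain node. It contains the only final node. By induction on the depth of grafting, the unfolding is the limit automaton, and the size $n$ is polynomial in that of $\prs$.

Let $N$ bound the number of states of a pattern. Every target other than the sink is reached within $N$ letters by following the transitions of a single pattern. If the sink is reachable in the unfolding of a module, choose a non-sink state of minimal depth with a transition to it. No module repeats among the instances in which this state lies, since the boxes between two repetitions could be removed. So its depth is below $n$, and it is reached within $nN$ letters. Hence $\tau\le nN+1$. \qed

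\end{document}
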